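\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE\bf Misbehavior Inspection on Multi-lane Highways with Lane-specific Fines: A Sharp Threshold for Equilibrium Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When lanes are assigned through Vehicle-to-Infrastructure (V2I) messages, a vehicle can reach a faster lane by misreporting its class. Wu, Jin, Amin and Jaillet modeled the inspection of such misbehavior as a signaling game, and found its generically unique equilibrium for two classes and two servers (groups of lanes). We study the game with any number of parallel servers and finitely many vehicle types with arbitrary misbehavior costs. Travel costs strictly increase with load, the fine depends only on the server, and a server can be inspected only if its fine exceeds its inspection cost. We show that the equilibrium loads are unique if there are at most three servers, or if the ratios of inspection cost to fine on any two inspectable servers sum to less than one. For generic parameters, the strategies and beliefs on used servers are then unique as well. With four or more servers, all inspectable, the condition on the ratios is also necessary for uniqueness to hold for all demands and costs. The same threshold governs computation. For affine travel costs and a fixed common rational ratio, an exact equilibrium can be found in polynomial time if the ratio is below $1/2$, and the problem is PPAD-complete if it lies strictly between $1/2$ and $1$.
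\end{abstract}

\section{Introduction}
Vehicle-to-Infrastructure (V2I) communications allow a highway operator to reserve different lanes for toll payers, carpools, buses and platoons, and to grant access on the basis of each vehicle's message. A vehicle that falsifies its message can use a lane reserved for others, and adds to their congestion. The operator can inspect vehicles and fine the offenders, but inspection is costly. To evaluate a schedule of fines, she needs to know whether it determines the traffic pattern, and whether that pattern can be computed.

Wu, Jin, Amin and Jaillet \cite{wu18} formulated this interaction as a signaling game with non-atomic agents. Their main theorem concerns two agent types and two servers. It states that the Perfect Bayesian Equilibrium (PBE) is unique in the interior of each of four parameter regimes, and gives it explicitly. The proof uses the fact that high-priority agents never misbehave, which reduces the agents' strategy to one number. With more servers this reduction is not available. A server may receive offenders while its own users leave for a faster one, and their departure changes the operator's belief about the vehicles that remain.

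In this paper, we analyze the game with any number of parallel servers and any finite number of types, each with its own cost of misbehaving on each server. Travel costs strictly increase with load. Server $j$ has an inspection cost $d_j$ and a fine $F_j$ common to all offenders, and is inspectable only if $F_j>d_j$. With $\tau_j=d_j/F_j$, our results are as follows.

Firstly, the equilibrium loads are the fixed points of a map that is evaluated by one convex program. This map is a contraction if
\begin{equation}\label{eq:threshold}
\tau_j+\tau_k<1\qquad\text{for all distinct inspectable servers } j,k .
\end{equation}
The loads are then unique, and for generic parameters so is the whole PBE on the servers that are used. With at most three servers, the same uniqueness holds without \eqref{eq:threshold}. Secondly, the condition is sharp. For four or more servers, all inspectable, every schedule that violates \eqref{eq:threshold} admits demands and costs with two different equilibrium load vectors. Thirdly, suppose that travel costs are affine and all servers share a fixed rational ratio $\tau$. An exact PBE can be computed in polynomial time if $\tau<1/2$, whereas the problem is PPAD-complete if $1/2<\tau<1$. Finally, when misbehavior costs are positive and depend only on the server entered, we reduce the equilibrium loads to one scalar equation. The two-server version of this formula recovers the theorem of \cite{wu18}, including the regime boundaries that are left out there.

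Auditing without commitment goes back at least to the tax compliance game of \cite{graetz86}. Recent algorithms for many types use other equilibrium concepts and have no congestion. In \cite{das26} the auditor commits to a policy, as does the inspector in the fare evasion model of \cite{correa17}. In \cite{jalota24} users anticipate the auditor's reaction to their strategies. Without inspection, uniqueness on parallel servers with heterogeneous users is known \cite{milchtaich00,konishi04}; our examples show that strategic inspection can destroy it. We borrow several tools. The convex program is the potential of \cite{beckmann56} with penalized side constraints (cf.\ \cite{larsson99}). Our comparison of two equilibria and our cycle argument for genericity adapt ideas used for crowding games \cite{milchtaich00}. The hardness proof starts from the Pure-Circuit problem \cite{deligkas22}.

\section{Modeling Misbehavior on Many Servers}
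The highway consists of $m\ge2$ parallel servers, indexed by $[m]=\{1,\dots,m\}$. There are finitely many agent types. Type $i$ has mass $\theta_i>0$, with $\sum_i\theta_i=1$, and is authorized to use one server $a(i)$. The mass authorized to use server $j$ is $\Theta_j=\sum_{i:a(i)=j}\theta_i$, and we assume $\Theta_j>0$.

An agent of type $i$ \emph{misbehaves} if she takes a server $j\ne a(i)$. This has a technology cost $p_{ij}\in[0,\infty]$, where $\infty$ means that the server is out of her reach. We set $p_{i,a(i)}=0$. The agents' strategy is a \emph{flow} $x=(x_{ij})\ge0$ with $\sum_jx_{ij}=\theta_i$, and $x_{ij}=0$ whenever $p_{ij}=\infty$. The compliant mass, the misbehaving mass and the \emph{load} on server $j$ are
\[
h_j=\sum_{i:a(i)=j}x_{ij},\qquad y_j=\sum_{i:a(i)\ne j}x_{ij},\qquad z_j=h_j+y_j .
\]
The load vector lies in the simplex $\mathcal Z=\{z\in\mathbb R^m_{\ge0}:\sum_jz_j=1\}$. The travel cost on server $j$ is $c_j(z_j)$, and we assume:
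\begin{enumerate}
\item[(A1)] $c_j:[0,1]\to[0,\infty]$ is continuous, non-decreasing, and strictly increasing where it is finite.
\item[(A2)] $c_j(\Theta_j)<\infty$.
\end{enumerate}
These assumptions admit M/M/1 queues that are stable under full compliance. No priority order among the servers is needed.

\section{Signaling Game for Multi-server Inspection}
The operator sees which server an agent takes, but not her type. She inspects an agent on server $j$ with probability $q_j$, at cost $d_j>0$. An inspected offender pays the fine $F_j\ge0$. With two types and two servers, each server has only one type of offender, so this covers the type-indexed fines of \cite{wu18}. The expected cost of a type $i$ agent on server $j$ is
\[
C_{ij}(x,q)=\begin{cases}c_j(z_j), & j=a(i),\\ c_j(z_j)+p_{ij}+F_jq_j, & j\ne a(i).\end{cases}
\]
The operator's belief matters only through the probability $\beta_j$ that an agent on server $j$ is an offender. Her expected utility on that server is $(F_j\beta_j-d_j)q_j$.

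The \emph{inspectable} servers are $J=\{j:F_j>d_j\}$, and we require $q_j=0$ for $j\notin J$. This is forced by optimality if $F_j<d_j$, and discards a weakly dominated action if $F_j=d_j$. For $j\in J$, let
\[
\tau_j=\frac{d_j}{F_j}\in(0,1),\qquad \kappa_j=\frac{\tau_j}{1-\tau_j}.
\]
We use the equilibrium concept of \cite{wu18}; see also \cite{fudenberg91}.

\begin{definition}
A triple $(x,q,\beta)$ is a PBE if it satisfies:
\begin{itemize}
\item \emph{Sequential rationality}: each $q_j$ maximizes $(F_j\beta_j-d_j)q_j$, and
\begin{equation}\label{eq:W}
x_{ij}>0\ \Rightarrow\ C_{ij}(x,q)\le C_{ik}(x,q)\quad\text{for all }k .
\end{equation}
\item \emph{Consistency}: $\beta_j=y_j/z_j$ on every \emph{used} server, i.e., whenever $z_j>0$. On other servers, $\beta_j\in[0,1]$ is arbitrary.
\end{itemize}
\end{definition}
We also call $(x,q)$ a PBE if some $\beta$ completes it to one. We write $t^+=\max\{t,0\}$.

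\section{Equilibrium Characterization}
In Sec.~\ref{sec:general}, we relate PBE to a family of convex programs and bound the sensitivity of their solutions. Sec.~\ref{sec:regimes} states the main theorem, and Sec.~\ref{sec:computation} addresses computation.

\subsection{General properties of PBE}\label{sec:general}
We first extend the stability lemma of \cite{wu18}. Let $\bar c=\max_jc_j(\Theta_j)$.

\begin{lemma}\label{lem:stable}
If $(x,q)$ satisfies \eqref{eq:W}, then $c_j(z_j)\le\bar c$ for all $j$.
\end{lemma}
\begin{proof}
Suppose that $S=\{j:c_j(z_j)>\bar c\}$ is non-empty. Since $z_j>\Theta_j$ on $S$, some type with $a(i)\notin S$ uses a server in $S$. It pays more than $\bar c$, while its own server costs at most $\bar c$. This contradicts \eqref{eq:W}.
\end{proof}

Let $\bar z_j=\max\{t\in[0,1]:c_j(t)\le\bar c\}$, and redefine $c_j(t)=c_j(\bar z_j)+t-\bar z_j$ for $t>\bar z_j$. Lemma~\ref{lem:stable} gives $z_j\le\bar z_j$ under both the old and the new costs, so the solutions of \eqref{eq:W} do not change. From now on, each $c_j$ is therefore finite, continuous, strictly increasing and unbounded on $[0,\infty)$.

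In the two-server game, a server that receives offenders keeps all of its own users. This property survives under a triangle inequality. We say that server $j$ is \emph{anchored} if
\[
p_{ik}<p_{ij}+p_{i'k}
\]
for all $k\ne j$ and all types $i,i'$ with $a(i)\ne j=a(i')$ and $p_{ij},p_{i'k}<\infty$.

\begin{proposition}\label{prop:anchor}
Suppose that $(x,q)$ satisfies \eqref{eq:W}, server $j$ is anchored, and $h_j<\Theta_j$. Then $y_j=0$, and \eqref{eq:W} remains true if $q_j$ is reset to $0$.
\end{proposition}
\begin{proof}
Some type $i'$ with $a(i')=j$ uses a server $k\neq j$, so $c_k(z_k)+F_kq_k+p_{i'k}\le c_j(z_j)$. For every type $i$ with $a(i)\ne j$ and $p_{ij}<\infty$,
\[
C_{ik}(x,q)\le c_k(z_k)+F_kq_k+p_{ik}<c_j(z_j)+p_{ij}.
\]
Thus $i$ strictly prefers $k$ to $j$, even if $j$ is not inspected.
\end{proof}

Next we describe the operator's best response by quotas. Given $b\in\mathbb R^J_{\ge0}$, we call $(x,q)$ a \emph{$b$-equilibrium} if it satisfies \eqref{eq:W} and
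\begin{equation}\label{eq:Q}
y_j<b_j\Rightarrow q_j=0,\qquad y_j>b_j\Rightarrow q_j=1\qquad(j\in J).
\end{equation}

\begin{lemma}\label{lem:BR}
A pair $(x,q)$ with loads $z$ is a PBE if and only if it is a $b$-equilibrium for $b=(\tau_jz_j)_{j\in J}$. Moreover, $y_j-\tau_jz_j$ has the sign of $y_j-\kappa_jh_j$.
\end{lemma}
\begin{proof}
On a used server $j\in J$, the coefficient $F_j\beta_j-d_j$ has the sign of $y_j-\tau_jz_j=(1-\tau_j)(y_j-\kappa_jh_j)$. On an unused server $j\in J$, condition \eqref{eq:Q} is vacuous, and the belief $\beta_j=\tau_j$ supports every $q_j$.
\end{proof}

The next lemma is the key estimate. It limits how far the loads can move when the inspection rates change.

\begin{lemma}\label{lem:cut}
Let $(x,q)$ and $(x',q')$ satisfy \eqref{eq:W}. Write $\Delta z=z'-z$, and likewise for other quantities. Let
\[
P=\{j:\Delta z_j>0,\ \Delta q_j<0\},\qquad M=\{k:\Delta z_k\le0,\ \Delta q_k>0\}.
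\]
Then
\begin{equation}\label{eq:cut}
\tfrac12\|\Delta z\|_1\le\sum_{j\in P}(\Delta y_j)^++\sum_{k\in M}(-\Delta y_k)^+ .
\end{equation}
\end{lemma}
\begin{proof}
Regard each server $j$ as two options. Compliant use has price $c_j(z_j)$ and demand $h_j$. Unauthorized use has price $c_j(z_j)+F_jq_j$ and demand $y_j$. The cost $C_{ij}$ is the price of the relevant option plus the constant $p_{ij}$. Let $S$ be the set of options whose price is strictly higher under $(x',q')$.

We claim that the total demand for $S$ is no larger under $x'$ than under $x$. Fix a type, with minimum costs $\pi$ and $\pi'$ in the two profiles. If $\pi'>\pi$, every option that it uses under $x$ has become more expensive, so all of its mass is in $S$ under $x$. If $\pi'\le\pi$, no option that it uses under $x'$ has become more expensive, so none of its mass is in $S$ under $x'$. Summing over types proves the claim.

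We now count the change in demand for $S$ server by server. If $\Delta z_j>0$, the compliant option of $j$ is in $S$. Either the other option is also in $S$ and $j$ contributes $\Delta z_j$, or it is not, in which case $j\in P$ and $j$ contributes $\Delta z_j-\Delta y_j$. If $\Delta z_k\le0$, the compliant option of $k$ is not in $S$. Either the other option is also outside $S$ and $k$ contributes $0$, or it is in $S$, in which case $k\in M$ and $k$ contributes $\Delta y_k$. The contributions sum to at most zero, and $\sum_j(\Delta z_j)^+=\frac12\|\Delta z\|_1$. This gives \eqref{eq:cut}.
\end{proof}

\begin{proposition}\label{prop:quota}
For every $b$, the $b$-equilibria form a non-empty product set $X(b)\times Q(b)$, where $X(b)$ is the set of flows that minimize the convex function
\begin{equation}\label{eq:program}
\sum_j\int_0^{z_j}c_j(t)\,dt+\sum_{i,j:\,p_{ij}<\infty}p_{ij}x_{ij}+\sum_{j\in J}F_j(y_j-b_j)^+ .
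\end{equation}
All of them have the same load vector $Z(b)$, and
\begin{equation}\label{eq:lip}
\|Z(b')-Z(b)\|_1\le2\|b'-b\|_1 .
\end{equation}
\end{proposition}
\begin{proof}
Let $L(x,q)$ be \eqref{eq:program} with $(y_j-b_j)^+$ replaced by $q_j(y_j-b_j)$. It is continuous, convex in $x$ and affine in $q$, and its maximum over $q$ is \eqref{eq:program}. Since $\partial L/\partial x_{ij}=C_{ij}$, a flow minimizes $L(\cdot,q)$ exactly when \eqref{eq:W} holds. A vector $q$ maximizes $L(x,\cdot)$ exactly when \eqref{eq:Q} holds. The $b$-equilibria are thus the saddle points of $L$, and the first claim follows from the minimax theorem.

Apply Lemma~\ref{lem:cut} to a $b$-equilibrium and a $b'$-equilibrium. If $j\in P$, then $q_j>0$ and $q'_j<1$, so $y_j\ge b_j$ and $y'_j\le b'_j$. The reverse inequalities hold on $M$. Hence
\begin{equation}\label{eq:dy}
\Delta y_j\le\Delta b_j\quad(j\in P),\qquad -\Delta y_k\le-\Delta b_k\quad(k\in M).
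\end{equation}
As $P$ and $M$ are disjoint, \eqref{eq:cut} yields $\|\Delta z\|_1\le2\|\Delta b\|_1$. The case $b'=b$ shows that $Z(b)$ is well defined.
\end{proof}

\subsection{Equilibrium regimes and uniqueness}\label{sec:regimes}
For a conjectured load vector $\zeta\in\mathcal Z$ and $j\in J$, define
\[
b_j(\zeta)=\begin{cases}\kappa_j\Theta_j, & j\text{ anchored},\\ \tau_j\zeta_j, & \text{otherwise},\end{cases}
\qquad\text{and}\qquad \Phi(\zeta)=Z(b(\zeta)).
\]
Let $\hat\tau_j=\tau_j$ if $j$ is inspectable and not anchored, and $\hat\tau_j=0$ otherwise. Set
\[
\rho=\max_{j\ne k}\,(\hat\tau_j+\hat\tau_k).
\]
Condition \eqref{eq:threshold} implies $\rho<1$, whatever the misbehavior costs are.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] \emph{Characterization.} A PBE exists. The PBE load vectors are exactly the fixed points of $\Phi$. For a fixed point $z^*$, the PBE with loads $z^*$ are exactly the $b$-equilibria for $b=(\tau_jz^*_j)_{j\in J}$.
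\item[(b)] \emph{Uniqueness of loads.} For all $\zeta,\zeta'\in\mathcal Z$,
\begin{equation}\label{eq:contract}
\|\Phi(\zeta')-\Phi(\zeta)\|_1\le\rho\,\|\zeta'-\zeta\|_1 .
\end{equation}
If $\rho<1$ or $m\le3$, then all PBE have the same loads.
\item[(c)] \emph{Generic uniqueness of strategies.} Fix all data other than $d$ and the finite misbehavior costs. Suppose that these misbehavior costs avoid a certain finite union of hyperplanes. Then, for Lebesgue-almost every $d$, any two PBE with the same loads have the same flow, and the same inspection rate and belief on every used server.
\item[(d)] \emph{Sharpness.} Let $m\ge4$, and let fines and inspection costs be given with $J=[m]$ and $\tau_j+\tau_k\ge1$ for some $j\ne k$. Then there are types and affine travel costs for which two PBE use every server and have different loads. If $\tau_j+\tau_k>1$, this persists under small perturbations of the masses, finite misbehavior costs, fines and inspection costs.
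\end{enumerate}
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. The threshold has a simple interpretation. Moving one unit of traffic from server $k$ to server $j$ changes the misbehavior that the operator tolerates on them by $\tau_k$ and $\tau_j$. By Proposition~\ref{prop:quota}, each unit of change in a quota moves at most one unit of traffic. The gain of this feedback loop is therefore at most $\tau_j+\tau_k$.

Theorem~\ref{thm:main} has the following consequences:
\begin{itemize}
\item[-] Suppose that $m\ge4$ servers share an inspection cost $d$ and a fine $F>d$. The loads are unique for all types and travel costs if and only if $F>2d$.
\item[-] If $\rho<1$, then $t$ iterations of $\Phi$ from any starting point give the equilibrium loads within $\ell_1$-distance $2\rho^t$.
\item[-] If every inspectable server is anchored, then $\rho=0$ for any fines, and one convex program gives the equilibrium loads.
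\end{itemize}

In a natural anchored case, the four regimes of \cite{wu18} reappear on each server. Suppose that $p_{ij}=p_j<\infty$ whenever $j\ne a(i)$. For $j\in J$, let $\hat z_j=\Theta_j/(1-\tau_j)$ and $\hat c_j=c_j(\hat z_j)$. For $j\notin J$, let $\hat c_j=\infty$. Set $c_j^{-1}(t)=0$ for $t\le c_j(0)$. Table~\ref{tab:regimes} defines loads and inspection rates in terms of a scalar $\lambda$, which will be the total cost paid by an offender.

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
Regime & Condition & $z_j(\lambda)$ & $q_j(\lambda)$\\
\midrule
$A$ & $\lambda-p_j\le c_j(\Theta_j)$ & $\min\{\Theta_j,c_j^{-1}(\lambda)\}$ & $0$\\
$B_1$ & $c_j(\Theta_j)<\lambda-p_j\le\hat c_j$ & $c_j^{-1}(\lambda-p_j)$ & $0$\\
$B_2$ & $\hat c_j<\lambda-p_j\le\hat c_j+F_j$ & $\hat z_j$ & $(\lambda-p_j-\hat c_j)/F_j$\\
$B_3$ & $\hat c_j+F_j<\lambda-p_j$ & $c_j^{-1}(\lambda-p_j-F_j)$ & $1$\\
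\bottomrule
\end{tabular}
\caption{Regimes of server $j$.}\label{tab:regimes}
\end{table}

\begin{corollary}\label{cor:explicit}
In this setting, suppose that all $p_j>0$, or that $m=2$ and $p_1+p_2>0$. Then $\sum_jz_j(\lambda)=1$ has a solution $\lambda$, and every PBE has $z_j=z_j(\lambda)$ and $y_j=(z_j-\Theta_j)^+$. If all these loads are positive, then every PBE also has $q_j=q_j(\lambda)$ for all $j$.
\end{corollary}
\begin{proof}
Every server is anchored, so $\Phi$ is constant. Each $z_j(\lambda)$ is continuous and rises from $0$ to $\infty$, so a solution exists. Route the missing mass of the servers with $z_j<\Theta_j$ to the servers with $z_j>\Theta_j$, in any pattern. Misbehaving on $j$ costs exactly $\lambda$ in regimes $B_1$--$B_3$, and at least $\lambda$ in regime $A$. Compliance on $j$ costs at most $\lambda$ if $z_j>0$, and at least $\lambda$ if $z_j<\Theta_j$. Hence \eqref{eq:W} holds. Since $\hat z_j-\Theta_j=\kappa_j\Theta_j$, the table also gives \eqref{eq:Q} for the quotas $\kappa_j\Theta_j$. So the constant value of $\Phi$ is $z(\lambda)$, and these are the loads of every PBE. Proposition~\ref{prop:anchor} then gives the formula for $y$.

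Now take any PBE, and suppose that all loads are positive. If $y_j=0$, then $j$ is in regime $A$ and $q_j=0$. If $y_j>0$, let $k$ be the authorized server of an offender on $j$. By Proposition~\ref{prop:anchor}, $0<z_k=h_k<\Theta_k$, so $c_k(z_k)=\lambda$. The agents authorized on $k$ have identical costs and use both $k$ and $j$. Thus $c_j(z_j)+p_j+F_jq_j=\lambda$, which gives $q_j=q_j(\lambda)$.
\end{proof}

Under the assumptions of \cite{wu18}, there are two servers and both are used \cite[Propositions 1 and 2]{wu18}. Corollary~\ref{cor:explicit} then gives their Theorem~1, with $\lambda$ equal to the travel cost of the low-priority server. It also gives uniqueness on the regime boundaries.

\begin{remark}\label{rem:fines}
If the fine may depend on the offender as well as the server, large fines no longer ensure uniqueness, even for $m=3$. Take $d_1=1$, $d_2=2$ and any $F>2$. For small $\epsilon\in(0,\frac12)$, we can choose $r$ with
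\[
\frac{2F+\epsilon-1}{F-1}<r<\frac{2F-2}{F+\epsilon-2}.
\]
Let $c_1(t)=c_2(t)=\epsilon t/4$ and $c_3(t)=2F+2+t$. Types $f$ and $g$ are authorized on server 3 and have masses $1$ and $r$, before normalization. On servers $(1,2)$, type $f$ has misbehavior costs $(1,1+\epsilon/2)$ and fines $(2F+\epsilon,2F)$. Type $g$ has costs $(1+\epsilon/2,1)$ and fines $(F,F+\epsilon)$. The users authorized on servers 1 and 2 cannot misbehave, and have masses $h_1,h_2$ with
\[
2F+\epsilon-1<h_1<r(F-1),\qquad r(F+\epsilon-2)<2h_2<2F-2 .
\]
Without inspection, $f$ prefers server 1 and $g$ prefers server 2, and the left inequalities make inspection unprofitable. Under full inspection of both servers, the preferences are reversed, and the right inequalities make inspection profitable. These two PBE have different loads because $r>2$.
\end{remark}

\subsection{Computation of PBE}\label{sec:computation}
We now consider affine travel costs with positive slopes, and rational input data. The task is to output an exact rational PBE.

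\begin{theorem}\label{thm:complexity}
For this class of games:
\begin{enumerate}
\item[(a)] If $\rho<1$, an exact PBE can be computed in time polynomial in the input length and $1/(1-\rho)$. In particular, the time is polynomial if $\tau_j\le\tau$ on $J$ for a fixed $\tau<1/2$.
\item[(b)] For every fixed rational $\tau\in(1/2,1)$, computing an exact PBE is PPAD-complete, even if all servers have the same fine $F$ and inspection cost $\tau F$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:complexity}. On a partially inspected server, each additional compliant agent makes room for $\kappa=\tau/(1-\tau)$ offenders. When $\tau>1/2$, the server therefore amplifies changes in traffic, and we use such servers to build logic gates.

\section{Toll Evasion Example}
We take the Electronic Toll Collection parameters of \cite{wu18}: M/M/1 servers with capacity 1700 veh/hr, a value of time of 50 USD/hr, a fine of 100 USD, and an inspection cost of 5 USD. A server carrying $v<1700$ veh/hr costs $50/(1700-v)$ USD, and $\tau_j=0.05$.

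Consider three servers with authorized demands of 760, 950 and 1690 veh/hr, and a common misbehavior cost of 0.25 USD. Corollary~\ref{cor:explicit} applies with $\lambda=0.5$ USD. The first two servers are in regime $B_2$ and carry 800 and 1000 veh/hr. Their inspection rates are approximately $0.194\%$ and $0.179\%$. The third server is in regime $A$ and carries 1600 veh/hr.

If drivers differ in which credentials they can forge and at what cost, Table~\ref{tab:regimes} no longer applies. However, $\rho\le0.1$ for any number of servers and types. The loads are still unique, and each iteration of $\Phi$ reduces the error by a factor of at least ten.

\section{Concluding Remarks}
We extended the equilibrium characterization of \cite{wu18} to any number of parallel servers with server-specific fines. A fine above twice the inspection cost on every inspectable server makes the traffic pattern unique. With four or more servers, the factor two cannot be lowered. For affine travel costs, the same factor separates polynomial-time computation from PPAD-completeness. We have not determined the complexity at exactly $\tau=1/2$, and our analysis does not cover general road networks or heterogeneous values of time.

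\begin{appendices}
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{(a)} Let $(x,q)$ satisfy \eqref{eq:W}, with loads $z$. We compare \eqref{eq:Q} for the quotas $\tau_jz_j$ and $b_j(z)$. They can differ only at an anchored server $j\in J$, where there are three cases.
\begin{itemize}
\item[-] If $y_j>0$, then $h_j=\Theta_j$ by Proposition~\ref{prop:anchor}. The two conditions agree by Lemma~\ref{lem:BR}.
\item[-] If $y_j=0<z_j$, both require $q_j=0$.
\item[-] If $z_j=0$, the first is vacuous and the second requires $q_j=0$.
\end{itemize}
Hence every $b(z)$-equilibrium with loads $z$ is a PBE. Conversely, given a PBE, reset $q_j$ to zero on the unused anchored servers, one at a time. By Proposition~\ref{prop:anchor}, the result is a $b(z)$-equilibrium, so $\Phi(z)=z$.

The map $\Phi:\mathcal Z\to\mathcal Z$ is continuous by \eqref{eq:lip}, so Brouwer's theorem gives a fixed point. Finally, let $z^*$ be a PBE load vector and $b=(\tau_jz_j^*)_{j\in J}$. Then $Z(b)=z^*$, so every $b$-equilibrium has loads $z^*$. The last claim follows from Lemma~\ref{lem:BR}.

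\paragraph{(b)} Let $\zeta\ne\zeta'$. The coordinates with $\Delta\zeta_j>0$ and those with $\Delta\zeta_j<0$ form disjoint sets, each of which accounts for half of $\|\Delta\zeta\|_1$. Therefore
\[
\|b(\zeta')-b(\zeta)\|_1=\sum_j\hat\tau_j|\Delta\zeta_j|\le\frac\rho2\,\|\Delta\zeta\|_1 .
\]
Together with \eqref{eq:lip}, this proves \eqref{eq:contract}, and hence uniqueness for $\rho<1$.

It remains to show that two PBE with different loads require $m\ge4$. Let $T=\frac12\|\Delta z\|_1>0$. By \eqref{eq:dy} and Lemma~\ref{lem:BR}, we have $\Delta y_j\le\tau_j\Delta z_j$ on $P$ and $-\Delta y_k\le\tau_k|\Delta z_k|$ on $M$. Each sum in \eqref{eq:cut} is thus smaller than $T$, so both sums are positive. This gives servers $j,k$ with
\[
0<\Delta y_j<\Delta z_j,\qquad \Delta z_k<\Delta y_k<0 .
\]
Since $c_k(z_k)-c_j(z_j)>c_k(z'_k)-c_j(z'_j)$, either $c_k(z_k)>c_j(z_j)$ or $c_j(z'_j)>c_k(z'_k)$. Exchanging the two PBE together with $j$ and $k$ if necessary, we may assume the former.

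We have $h_j<h'_j\le\Theta_j$ and $y_k>0$. So in the first PBE, some agents authorized on $j$ use a server $j^-\ne j$, and some agents on $k$ are authorized on a server $k^+\ne k$. By \eqref{eq:W},
\[
c_{j^-}(z_{j^-})\le c_j(z_j)<c_k(z_k)\le c_{k^+}(z_{k^+}).
\]
The four servers $j^-,j,k,k^+$ are therefore distinct.

\paragraph{(c)} Exclude all hyperplanes of the form
\begin{equation}\label{eq:hyper}
\sum_{j\ne a(i),\ p_{ij}<\infty}\epsilon_{ij}p_{ij}=\sum_j\epsilon_jF_j ,
\end{equation}
where the coefficients lie in $\{-1,0,1\}$ and some $\epsilon_{ij}\neq0$. Let $(x,q)$ and $(x',q')$ be PBE with the same loads $z$, and let $b=(\tau_jz_j)_{j\in J}$. Both are $b$-equilibria. By Proposition~\ref{prop:quota}, so is $(x',q)$.

\emph{Flows.} Form a bipartite graph with the types on one side. On the other side, put one vertex for each server with $q_j\in\{0,1\}$, and two vertices, for compliant and unauthorized use, for each server with $0<q_j<1$. Whenever $x_{ij}\ne x'_{ij}$, join $i$ to the appropriate vertex of $j$. The differences $x'_{ij}-x_{ij}$ sum to zero at every vertex; for a split server this follows from $y_j=y'_j=b_j$. So no vertex has degree one, and if $x\ne x'$ the graph has a simple cycle.

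The costs $C_{ij}$ agree under $(x,q)$ and $(x',q)$, and every edge is used by one of the two flows. Hence the two cycle edges at each type have equal cost, and the alternating sum of costs around the cycle is zero. At each server vertex the travel costs cancel, and the expected fines either cancel or, for an unsplit server, leave $\pm F_j$. At least one of the two edges at each type is unauthorized. We obtain an equation of the form \eqref{eq:hyper}, a contradiction. Thus $x=x'$, and the beliefs agree on used servers.

\emph{Inspection rates.} Suppose that $q$ and $q'$ differ on a used server. We may assume that $S=\{j:z_j>0,\ q'_j>q_j\}$ is non-empty. By \eqref{eq:Q}, $y_j=b_j$ on $S$. A type that misbehaves on a server in $S$ has a strictly higher minimum cost under $q'$. Every server that it uses must then cost it more under $q'$, so all of its mass misbehaves on $S$. Hence, for some set $I$ of types,
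\begin{equation}\label{eq:degenerate}
\sum_{j\in S}b_j=\sum_{i\in I}\theta_i .
\end{equation}
Let $U=\{j\in J:z_j>0\}\supseteq S$, and note that $b$ vanishes on $J\setminus U$. The vector $(\tau_j)_{j\in U}$ is the image of $(b_j)_{j\in U}$ under the map $b\mapsto(b_j/Z_j(b))_{j\in U}$. This map depends on $d$ only through $J$. By \eqref{eq:lip}, it is locally Lipschitz where the denominators are positive. It therefore sends the part of the hyperplane \eqref{eq:degenerate} in its domain to a null subset of $\mathbb R^U$. There are finitely many choices of $J,U,S,I$, so the exceptional vectors $d$ form a null set.

\paragraph{(d)} Number the servers so that $\tau_1+\tau_2\ge1$, or equivalently $\kappa_1\kappa_2\ge1$. Choose the monetary unit so that all $F_j\ge10$, and let $K=15+\max_jF_j$. Set
\[
c_1(t)=3+t,\quad c_2(t)=6+t,\quad c_3(t)=t,\quad c_j(t)=K+t\ \ (j\ge4).
\]
Choose $\delta\in[0,\frac12)$ such that
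\begin{equation}\label{eq:delta}
1+(2+\kappa_2)\delta\le\kappa_1\kappa_2(1-2\delta).
\end{equation}
If $\kappa_1\kappa_2>1$, take $\delta>0$ with strict inequality.

We list masses before normalization, which does not affect the sign of $y_j-\kappa_jh_j$. The loads inside the travel costs are normalized and lie in $[0,1]$. Call a type \emph{captive} if it cannot misbehave. Every server has a captive type, of mass $(1+\delta)/\kappa_3$ on server 3 and mass $1$ elsewhere. The other types are below, and unlisted misbehavior costs are infinite.
\begin{center}
\begin{tabular}{cccl}
\toprule
Type & Authorized on & Mass & Can enter (at cost)\\
\midrule
$e_j$, $j=1,2$ & 4 & $\kappa_j(1+\delta)$ & server $j$ ($1$)\\
$f_1$ & 1 & $1$ & server 3 ($1$)\\
$f_2$ & 2 & $\kappa_1(1-2\delta)$ & server 1 ($1$)\\
$g$ & 4 & $1+2\delta$ & server 2 ($K-13$), server 3 ($K-5$)\\
\bottomrule
\end{tabular}
\end{center}
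Type $e_j$ always takes server $j$, where it pays at most $8+F_j<K$. Servers $j\ge4$ have no offenders and are not inspected.

\emph{First PBE.} Types $f_1$ and $f_2$ take server 1. Type $g$ puts mass $1+\delta$ on server 3 and $\delta$ on server 4. Set $q_1=0$, $q_2=1$ and $q_3=(5+z_4-z_3)/F_3\in(0,1)$. The operator's conditions in Lemma~\ref{lem:BR} hold because
\[
y_1=\kappa_1(2-\delta)\le\kappa_1h_1,\qquad y_2=\kappa_2(1+\delta)\ge\kappa_2h_2,\qquad y_3=1+\delta=\kappa_3h_3 ,
\]
where $h_1=2$ and $h_2=1$. Type $f_1$ pays at most 4, against at least 6 on server 3. Type $f_2$ pays at most 5, against at least 6 on server 2. Type $g$ pays $K+z_4$ on servers 3 and 4, against at least $K+3$ on server 2.

\emph{Second PBE.} Type $f_1$ takes server 3, and $f_2$ and $g$ take server 2. Set $q_1=1$ and $q_2=q_3=0$. Now $h_1=1$ and $h_2=1+\kappa_1(1-2\delta)$. Using \eqref{eq:delta} for server 2,
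\[
y_1=\kappa_1(1+\delta)\ge\kappa_1h_1,\quad y_2=\kappa_2(1+\delta)+1+2\delta\le\kappa_2h_2,\quad y_3=1\le\kappa_3h_3 .
\]
Type $f_1$ pays at most 2, against at least 3. Type $f_2$ pays at most 7, against at least 14. Type $g$ pays at most $K-6$, against at least $K-5$.

Both PBE use every server, and the load on server 1 is larger in the first. If $\kappa_1\kappa_2>1$, all comparisons are strict except the two indifferences at server 3 in the first PBE. After a small perturbation, these are restored by adjusting the split of $g$ and then $q_3$, both of which are interior. \qed

\section{Proof of Theorem \ref{thm:complexity}}\label{app:complexity}
For rational $b$, a $b$-equilibrium can be computed exactly in polynomial time. Indeed, with slack variables \eqref{eq:program} is a convex quadratic program, and such programs are solvable exactly in polynomial time \cite{kozlov80}. Given a minimizer $x$, conditions \eqref{eq:W} and \eqref{eq:Q} form a feasible linear system in $q$.

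\begin{lemma}\label{lem:round}
There is a polynomial $R$ with the following property. Given a game of input length $N$ and a rational $\zeta^0\in\mathcal Z$ with $\|\Phi(\zeta^0)-\zeta^0\|_1\le\epsilon=2^{-R(N)}$, an exact PBE can be computed in polynomial time.
\end{lemma}
\begin{proof}
Compute a $b(\zeta^0)$-equilibrium $(x^0,q^0)$. Minimize $\eta\in[0,1]$ over flows $x$, inspection vectors $q$ and $\zeta\in\mathcal Z$, subject to:
\begin{itemize}
\item[-] $|z_j-\zeta_j|\le\eta$ for all $j$;
\item[-] $x_{ij}=0$ if $x^0_{ij}=0$, and otherwise $C_{ij}(x,q)\le C_{ik}(x,q)$ for all $k$ with $p_{ik}<\infty$;
\item[-] for $j\in J$: $y_j\le b_j(\zeta)$ and $q_j=0$ if $y^0_j<b_j(\zeta^0)$; $y_j\ge b_j(\zeta)$ and $q_j=1$ if $y^0_j>b_j(\zeta^0)$; and $y_j=b_j(\zeta)$ otherwise.
\end{itemize}
This is a linear program whose size is polynomial in $N$, independently of $\zeta^0$. For a suitable $R$, its optimum is therefore either zero or larger than $\epsilon$. The point $(x^0,q^0,\zeta^0,\epsilon)$ is feasible, so the optimum is zero. An optimal solution is a $b(z)$-equilibrium with loads $z$, and hence a PBE by the proof of Theorem~\ref{thm:main}(a).
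\end{proof}

\paragraph{(a)} Iterate $\Phi$. To control the bit length, round each iterate to a fixed grid in $\mathcal Z$ with $\ell_1$-error at most $\epsilon(1-\rho)/4$. By \eqref{eq:contract}, the $t$-th iterate $\zeta^t$ is within $2\rho^t+\epsilon/4$ of the fixed point. Thus $\|\Phi(\zeta^t)-\zeta^t\|_1\le4\rho^t+\epsilon/2$, which is at most $\epsilon$ once $t\ge\ln(8/\epsilon)/(1-\rho)$. Now apply Lemma~\ref{lem:round}.

\paragraph{(b) Membership.} Consider a polynomial-time computable self-map of the simplex with a bounded Lipschitz constant. Finding a point that it moves by at most $\epsilon$, with $\epsilon$ given in binary, is in PPAD \cite[Sec.~2]{etessami10}. This applies to $\Phi$ because $\rho<2$. Lemma~\ref{lem:round} converts such a point into a PBE.

\paragraph{(b) Hardness.} An instance of Pure-Circuit consists of nodes and gates, and each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$ such that:
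\begin{itemize}
\item[-] a NOT gate (one input) or NOR gate (two inputs) has output 1 if all inputs are 0, and output 0 if some input is 1;
\item[-] a PURIFY gate (one input, two outputs) has at least one output in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$.
\end{itemize}
Finding a solution is PPAD-complete, even if each node is also the input of exactly one gate \cite[Corollary 2.3]{deligkas22}. We reduce from this version. Let $\kappa=\tau/(1-\tau)>1$, and fix an even integer $\ell\geq 2$ with $\kappa^\ell\ge2$.

\emph{Step 1: from the circuit to a weighted graph.} We build a directed graph with node amplitudes $A_v$ and arc widths $w_e$. Circuit nodes have amplitude 1. Each input of a NOT or NOR gate is joined to the output by an arc of width $\kappa$. The input of a PURIFY gate is joined to each output by a new path of $\ell$ arcs. On such a path, the $r$-th arc has width $\kappa^r/2$ and the $r$-th interior node has amplitude $\kappa^r/2$.

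Every node has an incoming arc, a \emph{first} outgoing arc, and possibly a \emph{second} one. The widths leaving $v$ sum to $\kappa A_v$, and every arc entering $v$ has width at least $A_v$. Suppose that $s_v\in[0,A_v]$ and $t_e\in[0,w_e]$ satisfy, at every node $v$:
\begin{enumerate}
\item[(N1)] $s_v=\big(A_v-\sum_{e\text{ into }v}t_e\big)^+$;
\item[(N2)] $\sum_{e\text{ out of }v}t_e=\kappa s_v$;
\item[(N3)] if $v$ has first arc $e$ and second arc $e'$, and $t_{e'}>0$, then $t_e=w_e$.
\end{enumerate}
Give $v$ the value 0 if $s_v=0$, the value 1 if $s_v=A_v$, and $\bot$ otherwise. Call an arc empty if $t_e=0$ and full if $t_e=w_e$. By (N2), the arcs leaving a node of value 0 are empty, and those leaving a node of value 1 are full. By (N1), a node has value 1 if all incoming arcs are empty, and value 0 if one is full. So the NOT and NOR gates are satisfied.

Since $\ell$ is even, a path of a PURIFY gate ends in value 1 if its initial arc is full, and in value 0 if that arc is empty. An input in $\{0,1\}$ is thus copied to both outputs. By (N3), one of the two initial arcs is always full or empty. So the PURIFY gates are satisfied too.

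\emph{Step 2: from the graph to a game.} All fines are 10 and all inspection costs are $10\tau$. There is a server $O$ with cost $22+z_O$. Each node $v$ has a server $G_v$ with cost $3+z_{G_v}$ and a server $H_v$ with cost $z_{H_v}$. As in Appendix~\ref{app:main}, masses are listed before normalization, and loads lie in $[0,1]$. Let $W_v=\sum_{e\text{ into }v}w_e$. The types are:
\begin{itemize}
\item[-] captive types of mass 1 on $O$ and on each $G_v$, and of mass $W_v/\kappa$ on each $H_v$;
\item[-] for each $v$, a type of mass $\kappa$, authorized on $O$, that can enter $G_v$ at cost 1;
\item[-] for each $v$, a type $f_v$ of mass $A_v$, authorized on $G_v$, that can enter $H_v$ at cost 1;
\item[-] for each arc $e=(v,u)$, a type $g_e$ of mass $w_e$, authorized on $O$. It can enter $H_u$ at cost 10. It can enter $G_v$ at cost 1 if $e$ is a first arc, and at cost 5 if $e$ is a second arc.
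\end{itemize}
The construction takes polynomial time. Consider any PBE. Every server is used. Each non-captive type authorized on $O$ has an alternative that costs at most 21, so it does not use $O$. Let $s_v$ be the mass of $f_v$ on $G_v$, and for $e=(v,u)$ let $t_e$ be the mass of $g_e$ on $G_v$. Then
\begin{align}
y_{H_v}-\kappa h_{H_v}&=A_v-s_v-\sum_{e\text{ into }v}t_e,\label{eq:H}\\
y_{G_v}-\kappa h_{G_v}&=\sum_{e\text{ out of }v}t_e-\kappa s_v.\label{eq:G}
\end{align}
We verify (N1)--(N3) using Lemma~\ref{lem:BR}.

(N1). If \eqref{eq:H} is positive, then $H_v$ is fully inspected. Type $f_v$ pays at least 11 there and at most 4 on $G_v$. So $s_v=A_v$, which contradicts positivity. If \eqref{eq:H} is negative, then $H_v$ is not inspected. Type $f_v$ pays at most 2 there and at least 3 on $G_v$. So $s_v=0$ and $\sum_{e\text{ into }v}t_e>A_v$, which gives (N1). If \eqref{eq:H} is zero, (N1) is immediate.

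We record a consequence. If $t_e>0$ for $e=(v,u)$, then $s_u<A_u$ by (N1), so $f_u$ uses $H_u$. This requires $z_{H_u}+10q_{H_u}+1\le4$. Hence
\begin{equation}\label{eq:13}
t_e>0\ \Rightarrow\ \text{the equilibrium cost of }g_e\text{ is at most }13 .
\end{equation}

(N2). If \eqref{eq:G} is positive, then $G_v$ is fully inspected and some arc $e$ leaving $v$ has $t_e>0$. Type $g_e$ pays at least 14 on $G_v$, contradicting \eqref{eq:13}. If \eqref{eq:G} is negative, then $G_v$ is not inspected. For every arc $e$ leaving $v$, type $g_e$ pays at most 9 on $G_v$ and at least 10 elsewhere. All these arcs are then full, and their total $\kappa A_v\ge\kappa s_v$ contradicts negativity.

(N3). If the second arc $e'$ of $v$ has $t_{e'}>0$, then $g_{e'}$ pays at most 13 on $G_v$ by \eqref{eq:13}. The type $g_e$ of the first arc pays 4 less on $G_v$, hence at most 9, and at least 10 elsewhere. So $t_e=w_e$.

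Every PBE thus yields a solution of the Pure-Circuit instance. \qed
\end{appendices}

\end{document}
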